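\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\softmax}{softmax}

\title{When Is Learning with Proper Partial Labels Consistent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Keywords:} Partial-label learning, self-training, non-convex optimization, consistency

\begin{abstract}
A standard way to learn from candidate label sets is to weight the candidates by the model's own predictions and take a gradient step. The risk-consistency guarantees for this method concern an oracle that knows the true class posterior. We analyze the self-training iteration itself, for kernel models of Sobolev type, which include infinitely wide ReLU networks. Suppose that the partial labels are \emph{proper} and that each possible class is sometimes reported alone, however rarely. We prove that the iteration then converges almost surely to the true posterior, although its objective is non-convex and the labeling mechanism is an unknown measurable function of the instance. Under regularity conditions, the excess risk decays polynomially. The condition on singleton sets is sharp: without it, the method can lock onto a wrong class and its risk can diverge. Label smoothing removes the condition at an arbitrarily small bias. The convergence results rest on a general theorem: for a broad class of non-convex losses, stochastic gradient descent in a Sobolev space approaches stationarity at almost every instance along a subsequence.
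\end{abstract}

\section{Introduction}

In \emph{partial-label learning} (PL) \citep{jin2002,cour2011}, the learner sees a set of candidate labels that contains the true one. A basic algorithm for this problem is \emph{progressive identification} \citep{lv2020,feng2020a}. It restricts the current prediction to the candidate set, renormalizes it, and uses the result as a soft label.

Much of the theory of PL has sought weak assumptions that justify this algorithm. \citet{feng2020a} assumed uniformly sampled candidate sets. \citet{wu2023} required only \emph{properness}, which allows the sampling to depend on the instance in any way. They showed that weighting the candidates by the \emph{true} posterior gives an unbiased risk estimator, and they bounded the estimation error of its minimizer.

However, the true posterior is the object to be learned. The algorithm substitutes its own prediction, and then neither unbiasedness nor the error bound applies. The resulting iteration descends a non-convex objective and feeds its mistakes back as labels. To our knowledge, its consistency has not been established for a nonparametric model trained by gradient descent.

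In this paper, we settle this question for kernel models of Sobolev type. Our contributions are as follows:
\begin{itemize}
\item We prove that stochastic gradient descent on a general smooth non-convex loss becomes stationary \emph{pointwise in the instance} along a subsequence (Theorem~\ref{thm:stat}). The main tool is an approximate composition inequality for Sobolev spaces (Theorem~\ref{thm:comp}).
\item We show that progressive identification is strongly consistent for proper partial labels if singleton sets have positive probability (Theorem~\ref{thm:cons}). It needs no warm start, no margin, and no smoothness of the posterior or the mechanism. For H\"older posteriors, we obtain a polynomial error bound (Theorem~\ref{thm:rate}).
\item We prove a converse (Theorem~\ref{thm:fail}). In dimension at least three, an instance-independent mechanism makes the algorithm consistent \emph{if and only if} it can produce every singleton. In particular, complementary labels do not.
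\item We show that label smoothing repairs the algorithm, up to an arbitrarily small bias, for every mechanism that identifies the posterior (Theorem~\ref{thm:smooth}).
\end{itemize}

\section{Preliminaries}

This section fixes the learning problem and the model, and then discusses earlier results.

\subsection{Ordinary Multi-class Classification}

Let $\cX=[0,1]^d$ and $\mathcal{Y}=\{1,\dots,K\}$. Throughout, the law of the instance $x$ is the sum of an absolutely continuous measure and a discrete measure, either of which may vanish. The class posterior is the probability vector $p^*(x)$. A classifier $f:\cX\to\R^K$ predicts $p_f(x)=\softmax f(x)$. Its cross-entropy risk $R$ and its zero-one risk $R_{01}$ satisfy
\[
R(f)-R^*=\E_x\,\mathrm{KL}(p^*\|p_f),\qquad R_{01}(f)-R_{01}^*\le \E_x\|p_f-p^*\|_1,
\]
where $R^*$ and $R_{01}^*$ are the Bayes risks. We call an algorithm \emph{consistent} if $\E_x\|p_f-p^*\|_1\to0$ in probability.

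We fix a kernel $k$ with $k(x,x)\le1$. We assume that its reproducing kernel Hilbert space is the Sobolev space $H^\alpha(\cX)$ for some $\alpha>d/2$, with an equivalent norm. Section~\ref{sec:ex} gives examples. The model $\cH$ is the product of $K$ copies of this space, with norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm, so that $|f(x)|\le\|f\|$, and $\|\cdot\|_2$ for the $L^2$ norm under Lebesgue measure.

\subsection{Partial-Label Learning}

Let $\cS$ be the family of nonempty subsets of $\mathcal{Y}$. For $v\in\R^K$ and $s\in\cS$, put $v(s)=\sum_{y\in s}v_y$. The learner observes independent pairs $(x,s)$, where $s$ contains the true label. We denote the probability of $s$ given $x$ by $Q(x,s)$.

A \emph{mechanism} is a function $C:\cS\to[0,1]$ with $\sum_{s\ni y}C(s)=1$ for every $y$. Following \citet{wu2023}, the problem is \emph{proper} if there is a measurable family of mechanisms $C(x,\cdot)$ with
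\[
P(s\mid x,y)=C(x,s)\,\one\{y\in s\}.
\]
At each instance, we then have $Q(s)=C(s)p^*(s)$. The learner does not know $C$.

We call a mechanism \emph{identifiable} if
\[
\lambda(C):=\min_{|v|=1}\sum_sC(s)v(s)^2>0 .
\]
If this fails, a minimizer $v$ satisfies $\sum_yv_y=\sum_sC(s)v(s)=0$. Two posteriors that differ by a multiple of $v$ then generate the same data, and no algorithm is consistent for both.

\subsection{Related Work}

\paragraph{Consistent Partial-Label Learning.}
The guarantees of \citet{liu2014}, \citet{lv2020}, \citet{feng2020a} and \citet{wu2023} concern global minimizers of an objective, which in some cases contains the true posterior. \citet{fotakis2021} gave efficient algorithms for instance-independent coarsening by simulating statistical queries. Properness is known in statistics as coarsening at random \citep{heitjan1991,gill1997}.

\paragraph{Self-Training and EM.}
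Progressive identification is a gradient version of the EM algorithm \citep{dempster1977}. For a single instance, global convergence of the exact EM iteration is classical \citep{cover1984}. With shared parameters, general analyses of EM are local \citep{balakrishnan2017}. \citet{zombori2024} observed a winner-take-all bias of the softmax likelihood in PL. Softmax saturation and its cure by a logarithmic barrier are also familiar from tabular policy gradient methods \citep{agarwal2021}.

\paragraph{Consistency of Gradient Descent.}
For convex losses, consistency is known for online kernel methods \citep{ying2006} and for wide networks with early stopping \citep{ji2021}. The PL likelihood is convex in the predicted probabilities but not in the logits. Results on such hidden convexity \citep{fatkhullin2023} require a uniformly Lipschitz inverse reparametrization, which the softmax does not have. Moreover, an update at one instance changes the predictions at all others, so the single-instance theory does not apply.

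\section{Method}

We first identify the objective that the algorithm descends and prove a general convergence theorem. We then derive consistency, an error bound, and a converse. All proofs are in Appendix~\ref{app}.

\subsection{Progressive Identification}

For logits $z\in\R^K$ and $p=\softmax z$, the candidate label confidence is
\[
r_y(z,s)=\frac{p_y}{p(s)}\,\one\{y\in s\}.
\]
Algorithm~\ref{alg} takes a gradient step on the cross-entropy with these confidences held fixed. Until Section~\ref{sec:smooth}, we set $\beta=0$, which gives the one-pass form of the method of \citet{lv2020}, \citet{feng2020a} and \citet{wu2023}. Unless stated otherwise, the step sizes are any fixed positive numbers with
\begin{equation}\label{eq:rm}
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty .
\end{equation}

\begin{algorithm}[t]
\caption{Progressive identification}\label{alg}
\textbf{Input:} Kernel $k$, step sizes $(\eta_t)$, smoothing level $\beta\in[0,1)$
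\begin{algorithmic}[1]
\State $f_0=0$
\For{$t=0,1,2,\dots$}
\State Receive a fresh example $(x_t,s_t)$
\State Form the soft label $\hat r_t=(1-\beta)\,r(f_t(x_t),s_t)+\beta\one/K$
\State $f_{t+1}=f_t-\eta_t\,k(x_t,\cdot)\,\bigl(p_{f_t}(x_t)-\hat r_t\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

As usual for EM, the update is a gradient of the observed negative log-likelihood:
\begin{equation}\label{eq:loss}
\ell(z,s)=-\log p(s),\qquad \nabla\ell(z,s)=p-r(z,s).
\end{equation}
The Hessian is the difference of two multinomial covariance matrices. Thus $\nabla\ell$ is $1$-Lipschitz and bounded by $\sqrt2$, but $\ell$ is not convex in general. We define
\[
L(f)=\E\,\ell(f(x),s),\qquad g_f(x)=\sum_sQ(x,s)\nabla\ell(f(x),s).
\]
The gradient of $L$ in $\cH$ is determined by
\begin{equation}\label{eq:grad}
\langle\nabla L(f),v\rangle_{\cH}=\E_x\langle g_f(x),v(x)\rangle\qquad(v\in\cH).
\end{equation}

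The next proposition records what happens at a single instance. Here $H$ denotes Shannon entropy.

\begin{proposition}\label{prop}
Let $C$ be a mechanism, $Q(s)=C(s)p^*(s)$ and $p=\softmax z$. Put $g=\sum_sQ(s)\nabla\ell(z,s)$ and $e=\sum_sQ(s)\log(p^*(s)/p(s))$. Then
\begin{gather}
\sum_yg_y\Bigl(1-\frac{p^*_y}{p_y}\Bigr)=\sum_sQ(s)\frac{p^*(s)}{p(s)}-1=\sum_sC(s)\frac{(p^*(s)-p(s))^2}{p(s)},\label{eq:chi}\\
\ell(z,s)=\langle\nabla\ell(z,s),z\rangle+H(p)-H(r(z,s)),\label{eq:ent}\\
e\ge\tfrac12\Bigl(\sum_sC(s)|p^*(s)-p(s)|\Bigr)^2,\qquad e\ge\min_yC(\{y\})\,\mathrm{KL}(p^*\|p).\label{eq:kl}
\end{gather}
\end{proposition}

For a proper problem, we write $\cE(f)=\E_x\,e=L(f)-L^*$, where $L^*=-\E\log p^*(s)$.

\subsection{Pointwise Stationarity for Non-convex Losses}

Standard theory shows that $\nabla L(f_t)\to0$. By \eqref{eq:grad}, this only says that $g_{f_t}$ becomes uncorrelated with each fixed smooth function. Since $\|f_t\|$ may diverge, $g_{f_t}$ could remain large while oscillating ever faster. To exclude this, we would like to take $v=g_{f_t}$ in \eqref{eq:grad}. This requires control of nonlinear functions of $f_t$.

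\begin{definition}
A map $F:\R^K\to\R^K$ is \emph{tame} if it is bounded and Lipschitz and, for each $j$, the total variation of $F\circ P$ is bounded uniformly over polynomial curves $P:\R\to\R^K$ of degree at most $j$.
\end{definition}

The softmax and the maps $r(\cdot,s)$ are tame (Lemma~\ref{lem:tame}). More generally, so is any bounded Lipschitz map given by a formula in arithmetic operations, $\exp$ and $\log$. Indeed, o-minimality \citep{wilkie1996} bounds the number of monotone pieces of each coordinate of $F\circ P$.

\begin{theorem}\label{thm:comp}
Let $F$ be tame with $F(0)=0$, and let $\theta>0$. There is a constant $B$ such that for every $u\in\cH$, some $v\in\cH$ satisfies
\[
\|F(u)-v\|_2\le\theta\,\bigl\|\min(|u|,1)\bigr\|_2,\qquad \|v\|\le B\|u\|,\qquad \sup|v|\le\sup|F| .
\]
\end{theorem}

The classical composition inequality of \citet{moser1966} has a constant that grows with $\sup|u|$, and logits can be unbounded. By allowing a small error, Theorem~\ref{thm:comp} removes this dependence. Linearity in $\|u\|$ is essential to our argument, because gradient descent supplies a subsequence with $(1+\|f_t\|)\|\nabla L(f_t)\|\to0$. In critical point theory, this is the condition of \citet{cerami1978}.

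\begin{theorem}\label{thm:stat}
Let $s$ range over any finite set, with any conditional law given $x$. Let $\ell(\cdot,s)\ge0$ be differentiable losses with tame gradients, and define $L$ and $g_f$ as above. Let $f_0=0$ and $f_{t+1}=f_t-\eta_tG_t$, where either
\begin{enumerate}
\item[(i)] the $G_t$ are uniformly bounded in $\cH$, have mean $\nabla L(f_t)$ given the past, and \eqref{eq:rm} holds; or
\item[(ii)] $G_t=\nabla L(f_t)$, and $\eta_t=\eta>0$ is at most the inverse of a Lipschitz constant of $\nabla L$.
\end{enumerate}
Then, almost surely, $L(f_t)$ converges, and there is a subsequence along which
\[
\E_x|g_{f_t}(x)|^2\to0\qquad\text{and}\qquad\E_x\langle g_{f_t}(x),f_t(x)\rangle\to0 .
\]
\end{theorem}

\subsection{Consistency and Estimation Error}

Theorem~\ref{thm:stat} reduces the analysis of Algorithm~\ref{alg} to single instances, where Proposition~\ref{prop} applies. This gives our main result.

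\begin{theorem}\label{thm:cons}
Suppose that the problem is proper and that, for almost every $x$,
\begin{equation}\label{eq:single}
C(x,\{y\})>0\quad\text{whenever }p^*_y(x)>0 .
\end{equation}
Then the iterates of Algorithm~\ref{alg} satisfy, almost surely,
\[
\cE(f_t)\to0,\qquad\E_x\|p_{f_t}-p^*\|_1\to0,\qquad R_{01}(f_t)\to R^*_{01}.
\]
If $\inf_{x,y}C(x,\{y\})>0$, then also $R(f_t)\to R^*$ almost surely.
\end{theorem}

Consistency also holds when a fixed dataset is reused. The iteration below is Algorithm~1 of \citet{wu2023}, with one batch per epoch and gradient descent as the optimizer.

\begin{corollary}\label{cor:batch}
Suppose that the problem is proper and \eqref{eq:single} holds. Fix $\eta\in(0,1]$, and let
\[
\hat f_0=0,\qquad\hat f_{t+1}=\hat f_t-\frac{\eta}{n}\sum_{i=1}^nk(x_i,\cdot)\bigl(p_{\hat f_t}(x_i)-r(\hat f_t(x_i),s_i)\bigr).
\]
If $T_n\to\infty$ and $T_n=o(\log n)$, then $\hat f_{T_n}$ is consistent.
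\end{corollary}

We next give an error bound that uses no oracle. The mechanism still only has to be measurable.

\begin{theorem}\label{theorem:rate}\label{thm:rate}
Suppose that the problem is proper with $C(x,\{y\})\ge\kappa>0$ for all $x,y$. Suppose also that $x$ has a density with values in $[1/b,b]$, and that $p^*$ is $\gamma$-H\"older with all entries at least $\pi>0$. Run Algorithm~\ref{alg} on $n$ examples with the constant step size $n^{-2/3}$. Then
\[
\E\,R(f_n)-R^*\le Bn^{-c},
\]
where $B,c>0$ depend only on $k,K,\kappa,b,\pi,\gamma$ and the H\"older constant.
\end{theorem}

\subsection{Necessity of Singleton Sets}

Condition \eqref{eq:single} is much stronger than identifiability, but the algorithm needs it. If class $1$ never appears alone, the upward force on its logit can be as small as its current probability. Updates at other instances can then push this logit down so fast that the total upward force is finite.

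\begin{theorem}\label{thm:fail}
Let $\alpha>3/2$, which is automatic if $d\ge3$. Let $C_0$ be any identifiable mechanism with $C_0(\{1\})=0$, and fix any step sizes satisfying \eqref{eq:rm}.
\begin{enumerate}
\item[(a)] For every $\delta>0$, there is a proper problem with finite support and the following properties. All instances but one, $\omega_0$, receive ordinary labels. At $\omega_0$, which has positive probability, the class is always $1$ and the mechanism is $C_0$. With probability at least $1-\delta$, we have $p_{f_t,1}(\omega_0)\to0$. On this event, $\omega_0$ is eventually always misclassified and $R(f_t)\to\infty$.
\item[(b)] There is a problem with finite support and mechanism $C_0$ at every instance for which $\liminf_t\E_x\|p_{f_t}-p^*\|_1>0$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:cons} and~\ref{thm:fail}, with the necessity of identifiability, give a characterization.

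\begin{corollary}\label{cor:iff}
Let $\alpha>3/2$, and let $C$ be an instance-independent mechanism. Algorithm~\ref{alg} is consistent for all posteriors and all instance laws of Section~2.1 if and only if $C(\{y\})>0$ for every $y$.
\end{corollary}

\subsection{Label Smoothing}\label{sec:smooth}

Label smoothing, studied for PL by \citet{gong2024}, acts as a supply of artificial singletons. The next theorem identifies its limit. It also shows that properness cannot be weakened in any observable way.

\begin{theorem}\label{thm:smooth}
\begin{enumerate}
\item[(a)] For any proper problem and any $\beta\in(0,1)$, the predictions $p_{f_t}$ converge in $L^1$, almost surely, to a deterministic function $p^\beta$ with
\[
\lambda(C(x,\cdot))\,|p^\beta(x)-p^*(x)|^2\le\frac{\beta}{1-\beta}.
\]
Hence $\E_x\|p^\beta-p^*\|_1\to0$ as $\beta\to0$ if $C(x,\cdot)$ is identifiable almost everywhere.
\item[(b)] Let $\beta=0$, and suppose that $Q(x,\{y\})>0$ for all $x,y$, without assuming properness. Algorithm~\ref{alg} is consistent if and only if $(x,s)$ has the same law as in some proper problem with posterior $p^*$.
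\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}

\paragraph{Models.}
The Mat\'ern kernels satisfy our assumption. Among them is the Laplace kernel, with $\alpha=(d+1)/2$. On the sphere $S^d$, the neural tangent kernel \citep{jacot2018} of a fully connected ReLU network with at least two hidden layers has the same Hilbert space as the Laplace kernel \citep{bietti2021,chen2021}. After the embedding $x\mapsto(x,1)/|(x,1)|$ and a rescaling, our results therefore apply to the kernel limit of such networks, started from zero output.

\paragraph{Partial Label Generation Processes.}
Table~\ref{tab} applies Theorem~\ref{thm:cons} and Corollary~\ref{cor:iff} to the settings unified by \citet{wu2023}. Their oracle bound is the same in all of these settings, but the algorithm behaves differently. For complementary labels, $\lambda(C)=1/(K-1)$, so smoothing gives $|p^\beta-p^*|^2\le(K-1)\beta/(1-\beta)$.

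\begin{table}[h]\centering
\caption{Consistency of Algorithm~\ref{alg} without smoothing, for $K\ge3$ and $\alpha>3/2$.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Setting & Consistent for all distributions?\\
\midrule
Uniform candidate sets \citep{feng2020a} & Yes\\
Complementary labels \citep{ishida2017} & No\\
Multiple complementary labels \citep{feng2020b} & Iff $P(|s|=1)>0$\\
Instance-independent $C$ \citep{liu2012} & Iff $\min_yC(\{y\})>0$\\
Instance-dependent $C$ \citep{wu2023} & Yes, under \eqref{eq:single}\\
\bottomrule
\end{tabular}
\end{table}

\section*{Conclusions}

Properness alone does not make progressive identification consistent. For Sobolev kernel models, properness together with occasional singletons does, and label smoothing can replace the singletons at an arbitrarily small bias. The underlying stationarity theorem does not use the structure of partial labels and applies to other non-convex losses.

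Our results do not cover feature learning in finite networks, singular continuous instance laws, or confidences stored from earlier mini-batch epochs. The exponent in Theorem~\ref{thm:rate} may be very small, and we do not claim that it is optimal.

\appendix
\section{Proofs}\label{app}

We write $a\lesssim a'$ if $a$ is at most a constant times $a'$. The constants do not depend on the function being estimated or on the time index.

\subsection{Proof of Proposition~\ref{prop}}

We have $\sum_yg_y=0$ and $g_y/p_y=1-\sum_{s\ni y}Q(s)/p(s)$, which gives the first equality in \eqref{eq:chi}. The second follows by expanding the square, because $\sum_sC(s)p(s)=\sum_sC(s)p^*(s)=1$.

For \eqref{eq:ent}, note that $z-\log p$ is a multiple of $\one$, and that $\log p_y=\log r_y+\log p(s)$ for $y\in s$. Hence
\[
\langle p-r,z\rangle=\sum_y(p_y-r_y)\log p_y=-H(p)+H(r)-\log p(s).
\]

Finally, $e=\mathrm{KL}(Q\|q)$ for the probability vector $q(s)=C(s)p(s)$. The first bound in \eqref{eq:kl} is Pinsker's inequality. For the second, write $e=\sum_s[Q\log(Q/q)-Q+q](s)$. All terms are nonnegative, and we keep only the singletons. \qed

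\subsection{Proof of Theorem~\ref{thm:comp}}

Let $N(u)=\|\min(|u|,1)\|_2$ and $N=N(u)$. We may assume $u\ne0$, so $0<N\le\|u\|$. Fix $\epsilon\in(0,1)$ and put
\[
m=\bigl\lceil(\|u\|/(\epsilon N))^{1/\alpha}\bigr\rceil .
\]
Divide $\cX$ into $m^d$ equal cubes. By the Bramble--Hilbert estimate \citep{dupont1980}, there is a function $P$, polynomial of degree less than $\lceil\alpha\rceil$ on each cube, with
\[
\|u-P\|_2\lesssim m^{-\alpha}\|u\|\le\epsilon N .
\]
Let $w=F(P)$ on $\cX$ and $w=0$ elsewhere in $\R^d$. Since $F$ is Lipschitz and $|F(z)|\lesssim\min(|z|,1)$,
\[
\|F(u)-w\|_2\lesssim\epsilon N,\qquad N(P)\lesssim N,\qquad\|w\|_2\lesssim N .
\]

For each cube $I$, let $S_I=\min(1,\sup_I|P|)$. If $P\not\equiv0$ on $I$, then $\min(|P|,1)\ge S_I|P|/\sup_I|P|$ there. Equivalence of norms on polynomials of bounded degree therefore gives
\begin{equation}\label{eq:cells}
\sum_IS_I^2m^{-d}\lesssim N(P)^2\lesssim N^2 .
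\end{equation}

On any line parallel to an axis, the function $w\one_I$ has supremum and total variation $\lesssim S_I$. If $\sup_I|P|>1$, this follows from tameness. Otherwise it follows from the Lipschitz property, since each coordinate of $P$ has boundedly many monotone pieces. The two jumps at the boundary of $I$ are $\lesssim S_I$ in both cases.

A function $\psi$ on $\R$ satisfies
\[
\int|\psi(\tau+h)-\psi(\tau)|^2\,d\tau\le2|h|\,\sup|\psi|\;\mathrm{TV}(\psi).
\]
We apply this to $w\one_I$ and integrate over the cross-section of $I$, which has measure $m^{1-d}$. At almost every point, at most two cubes contribute to $w(x+h)-w(x)$. Thus \eqref{eq:cells} yields
\[
\|w(\cdot+h)-w\|_2^2\lesssim m|h|N^2
\]
for $h$ parallel to an axis. The triangle inequality extends this to all $h\in\R^d$.

Let $\varphi$ be a smooth probability density supported in the unit ball, and put $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$ with $\delta=\epsilon^2/m$. Let $v$ be the restriction of $w*\varphi_\delta$ to $\cX$. Then $\sup|v|\le\sup|F|$ and $\|v-w\|_2\lesssim\epsilon N$. By Plancherel's theorem,
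\[
\|v\|\lesssim\delta^{-\alpha}\|w\|_2\lesssim\epsilon^{-2\alpha}m^\alpha N\lesssim\epsilon^{-2\alpha-1}\|u\| .
\]
The implied constants do not depend on $\epsilon$. Taking $\epsilon$ small enough in terms of $\theta$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

Write $\nabla_t=\nabla L(f_t)$. The theorem follows from two lemmas.

\begin{lemma}\label{lem:cerami}
Almost surely, $L(f_t)$ converges and $\liminf_t(1+\|f_t\|)\|\nabla_t\|=0$.
\end{lemma}

\begin{proof}
The gradient $\nabla L$ is Lipschitz. In case (i), this gives
\begin{equation}\label{eq:descent}
\E[L(f_{t+1})\mid\text{past}]\le L(f_t)-\eta_t\|\nabla_t\|^2+B_0\eta_t^2
\end{equation}
for a constant $B_0$. For Algorithm~\ref{alg}, one can take $B_0=1$. By the theorem of \citet{robbins1971}, almost surely $L(f_t)$ converges and $\sum_t\eta_t\|\nabla_t\|^2<\infty$. In case (ii), both statements follow from $L(f_{t+1})\le L(f_t)-\eta\|\nabla_t\|^2/2$.

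The martingale $\sum_{i<t}\eta_i(G_i-\nabla_i)$ is bounded in $L^2$. Hence the supremum $Z$ of its norms is almost surely finite, and
\[
1+\|f_t\|\le\rho_t:=1+Z+\sum_{i<t}\eta_i\|\nabla_i\| .
\]
Suppose that $\rho_t\|\nabla_t\|\ge c>0$ for all large $t$. For those $t$,
\[
\eta_t\|\nabla_t\|^2\ge c\,\frac{\rho_{t+1}-\rho_t}{\rho_t}\ge c\log\frac{\rho_{t+1}}{\rho_t}.
\]
The left side is summable, so $\rho_t$ is bounded. Then $\|\nabla_t\|$ is eventually bounded away from zero. Since $\sum_t\eta_t=\infty$, this contradicts $\sum_t\eta_t\|\nabla_t\|^2<\infty$.
\end{proof}

\begin{lemma}\label{lem:strong}
For every $\epsilon>0$, there is $B_\epsilon$ such that all $f\in\cH$ satisfy
\[
\E_x|g_f|^2\le\epsilon+B_\epsilon(1+\|f\|)\|\nabla L(f)\| .
\]
\end{lemma}

\begin{proof}
In this proof, implied constants do not depend on $\epsilon$. Fix $s$ and let $h=\nabla\ell(f(\cdot),s)$. Apply Theorem~\ref{thm:comp} to $\nabla\ell(\cdot,s)-\nabla\ell(0,s)$ and add back the constant. We obtain $v_s$ with $|v_s|\lesssim1$, $\|h-v_s\|_2\le\theta$ and $\|v_s\|\le B_\theta(1+\|f\|)$.

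Let $\phi$ be the density of the absolutely continuous part of the instance law. For every $M$,
\[
\int|h-v_s|\,\phi\lesssim M\theta+\int_{\{\phi>M\}}\phi .
\]
This is $\lesssim\epsilon$ for suitable $M$ and $\theta$, chosen independently of $f$.

Next, choose finitely many atoms $\omega_i$ that carry all but $\epsilon$ of the discrete mass. Choose smooth functions $\chi_i:\cX\to[0,1]$ with $\chi_i(\omega_i)=1$, whose supports are disjoint and have total $\phi$-mass at most $\epsilon$. Replace $v_s$ by
\[
\Bigl(1-\sum_i\chi_i\Bigr)v_s+\sum_i\chi_i\,h(\omega_i).
\]
Now $|v_s|\lesssim1$ and $\E_x|h-v_s|\lesssim\epsilon$.

Finally, choose smooth $\tilde Q_s:\cX\to[0,1]$ with $\E_x|\tilde Q_s-Q(\cdot,s)|\le\epsilon$, and put $v=\sum_s\tilde Q_sv_s$. Then $\E_x|g_f-v|\lesssim\epsilon$. Multiplication by a fixed smooth function is bounded on $H^\alpha(\cX)$, so $\|v\|\le B_\epsilon(1+\|f\|)$. By \eqref{eq:grad},
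\[
\E_x|g_f|^2=\E_x\langle g_f,g_f-v\rangle+\langle\nabla L(f),v\rangle_\cH .
\]
Since $g_f$ is uniformly bounded, the claim follows after rescaling $\epsilon$.
\end{proof}

Take a subsequence along which $(1+\|f_t\|)\|\nabla_t\|\to0$. Lemma~\ref{lem:strong} gives $\E_x|g_{f_t}|^2\to0$, and \eqref{eq:grad} gives $|\E_x\langle g_{f_t},f_t\rangle|\le\|\nabla_t\|\|f_t\|\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:cons} and Corollary~\ref{cor:batch}}

\begin{lemma}\label{lem:tame}
Each map $r(\cdot,s)$ is tame. Hence so are the softmax, which is $r(\cdot,\mathcal{Y})$, and the gradient in \eqref{eq:loss}.
\end{lemma}

\begin{proof}
The map is bounded and Lipschitz. Along a polynomial curve $P$, we have $r_y'=\sum_{i\in s}r_yr_i(P_y-P_i)'$. For distinct $y,i\in s$, we have $r_yr_i\le\varsigma'(P_y-P_i)$, where $\varsigma$ is the logistic function. Thus $\mathrm{TV}(r_y)\le\sum_i\mathrm{TV}(\varsigma(P_y-P_i))$. If $P$ has degree at most $j$, each term is at most $j$.
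\end{proof}

We prove Theorem~\ref{thm:cons} for any sequence covered by Theorem~\ref{thm:stat} with the loss \eqref{eq:loss}. Fix a trajectory on which the conclusions of that theorem hold. After passing to a further subsequence, $g_{f_t}(x)\to0$ for almost every $x$.

Fix such an $x$ satisfying \eqref{eq:single}, and write $p=p_{f_t}(x)$ and $g=g_{f_t}(x)$. Since $r_y(z,\{y\})=1$, we have $p_y\ge Q(\{y\})+g_y$. By \eqref{eq:single}, $p_y$ is therefore eventually bounded away from zero for every $y$ in the support of $p^*$. So the left side of \eqref{eq:chi} tends to zero. The singleton terms on its right side give $p_y\to p_y^*$ on the support of $p^*$. Hence $p\to p^*$.

Along this subsequence, \eqref{eq:ent} and bounded convergence give
\[
L(f_t)\to\E\bigl[H(p^*)-H(r^*)\bigr],\qquad r_y^*=\frac{p^*_y}{p^*(s)}\one\{y\in s\}.
\]
By properness, $r^*$ is the law of $y$ given $(x,s)$. The limit is therefore $\E\log(r^*_y/p_y^*)=L^*$. Since $L(f_t)$ converges, $\cE(f_t)\to0$ along the whole sequence.

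The first bound in \eqref{eq:kl} now shows that $C(x,\{y\})|p_{f_t,y}(x)-p^*_y(x)|\to0$ in measure. We also have $\|p-p^*\|_1\le2\sum_{y:p_y^*>0}|p_y-p_y^*|$. With \eqref{eq:single} and boundedness, this gives $\E_x\|p_{f_t}-p^*\|_1\to0$, and hence convergence of $R_{01}$. The claim on $R$ follows from the second bound in \eqref{eq:kl}.

For Corollary~\ref{cor:batch}, let $f_t$ be exact gradient descent on $L$ with step $\eta$. We have just shown that $\E_x\|p_{f_t}-p^*\|_1\to0$. The empirical loss $\hat L$ has a $1$-Lipschitz gradient, so
\[
\|\hat f_{t+1}-f_{t+1}\|\le2\|\hat f_t-f_t\|+\|\nabla\hat L(f_t)-\nabla L(f_t)\| .
\]
Since $f_t$ is deterministic, the last term has expectation at most $\sqrt{2/n}$. Thus $\E\|\hat f_{T_n}-f_{T_n}\|\le2^{T_n}\sqrt{2/n}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Call a function \emph{centered} if its $K$ coordinates sum to zero. All iterates are centered. Let $f^*$ be the centered version of $\log p^*$, which is bounded and $\gamma$-H\"older. The next lemma is our substitute for convexity.

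\begin{lemma}\label{lem:dom}
There is a constant $A$ such that all centered $f,f^\circ\in\cH$ satisfy
\[
\cE(f)\le A\,\|\nabla L(f)\|\,\|f-f^\circ\|+A\sup|f^\circ-f^*| .
\]
\end{lemma}

\begin{proof}
Let $F(u)=\one/K-\softmax(-u)$, which is tame and vanishes at zero. Fix $x$, and use the notation of Proposition~\ref{prop} with $z=f(x)$. For $u^*=f(x)-f^*(x)$ and $\nu=\min(|u^*|,1)$, we claim that
\begin{equation}\label{eq:three}
|g|\lesssim\nu,\qquad e-\langle g,u^*\rangle\lesssim\nu^2,\qquad\langle g,F(u^*)\rangle\ge\frac{\kappa\pi^3}{12}\,\nu^2 .
\end{equation}

The first bound holds because $g$ is bounded, Lipschitz in $z$, and zero at $z=f^*(x)$. For the second, smoothness gives $e-\langle g,u^*\rangle\le|u^*|^2/2$, while \eqref{eq:ent} gives $e-\langle g,u^*\rangle\le\sqrt2\,|f^*(x)|+\log K$.

For the third, put $W=\sum_yp_y^*/p_y$ and $\chi=\sum_y(p_y^*-p_y)^2/p_y$. Then $\softmax(-u^*)_y=p_y^*/(p_yW)$ and $1+\chi\ge\pi W$. Also $\chi\ge|p-p^*|^2$ and $|p-p^*|^2\le2$. By \eqref{eq:chi} and $\sum_yg_y=0$,
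\[
\langle g,F(u^*)\rangle\ge\frac{\kappa\chi}{W}\ge\frac{\kappa\pi\chi}{1+\chi}\ge\frac{\kappa\pi}{3}|p-p^*|^2 .
\]
If $|p-p^*|\le\pi/2$, then $|u^*|\le|\log p-\log p^*|\le(2/\pi)|p-p^*|$. So $|p-p^*|\ge\pi\nu/2$ in all cases, and \eqref{eq:three} follows.

Now let $u=f-f^\circ$, $\zeta=\sup|f^\circ-f^*|$ and $N=\|\min(|u|,1)\|_2\le1$. Replacing $u^*$ by $u(x)$ changes each side of the bounds in \eqref{eq:three} by $\lesssim\zeta$. Take $v$ from Theorem~\ref{thm:comp} for some $\theta\le1$. Using the density bounds and \eqref{eq:grad}, we get
\begin{align*}
N^2&\lesssim\zeta+\bigl|\E_x\langle g_f,F(u)\rangle\bigr|\\
&\le\zeta+\E_x\bigl[|g_f|\,|F(u)-v|\bigr]+\|\nabla L(f)\|\|v\|\\
&\lesssim\zeta+\theta N^2+B_\theta\|\nabla L(f)\|\|u\| .
\end{align*}
The implied constants do not depend on $\theta$. We fix $\theta$ small enough to absorb the term $\theta N^2$. The second bound in \eqref{eq:three} gives $\cE(f)-\langle\nabla L(f),u\rangle_\cH\lesssim N^2+\zeta$, which completes the proof.
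\end{proof}

Put $\eta=n^{-2/3}$, $J=2+12A+2\alpha/\gamma$ and $\epsilon=n^{-1/(12J)}$. We may assume that $n$ is large. Mollifying a H\"older extension of $f^*$ at a scale of order $\epsilon^{1/\gamma}$ gives a centered $f^\circ$ with
\[
A\sup|f^\circ-f^*|\le\epsilon/2,\qquad\|f^\circ\|\lesssim\epsilon^{-\alpha/\gamma}.
\]

Write $\cE_t=\cE(f_t)$, $\nabla_t=\nabla L(f_t)$, and $G_t$ for the stochastic gradient. The martingales
\[
M_t=\sum_{i<t}\eta\langle\nabla_i,G_i-\nabla_i\rangle_\cH,\qquad Z_t=\sum_{i<t}\eta(G_i-\nabla_i)
\]
have second moments $\lesssim n\eta^2=n^{-1/3}$. By Doob's inequality, both stay below $n^{-1/12}$ in norm up to time $n$, except with probability $\lesssim n^{-1/6}$. We work on the event that they do. Summing the inequality $\cE_{i+1}\le\cE_i-\eta\langle\nabla_i,G_i\rangle_\cH+\eta^2$ gives
\begin{equation}\label{eq:tail}
\cE_n+\sum_{t\le i<n}\eta\|\nabla_i\|^2\le\cE_t+\epsilon\qquad(0\le t\le n).
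\end{equation}

Suppose that $\cE_t\ge\epsilon$ for all $t<n$. Define
\[
D_t=\epsilon+\sum_{t\le i<n}\eta\|\nabla_i\|^2,\qquad\rho_t=1+\|f^\circ\|+\sum_{i<t}\eta\|\nabla_i\| .
\]
Then $\|f_t-f^\circ\|\le\rho_t$. For $t<n$, \eqref{eq:tail} and Lemma~\ref{lem:dom} give $D_t\le3\cE_t\le6A\rho_t\|\nabla_t\|$. Therefore
\[
\log\frac{D_t}{D_{t+1}}\ge\frac{D_t-D_{t+1}}{D_t}=\frac{\|\nabla_t\|(\rho_{t+1}-\rho_t)}{D_t}\ge\frac1{6A}\log\frac{\rho_{t+1}}{\rho_t}.
\]
Since $D_n=\epsilon$ and $D_0\le3\log K$, summation gives $\rho_n\lesssim\epsilon^{-6A-\alpha/\gamma}$. Also $\|\nabla_t\|\ge\epsilon/(2A\rho_n)$ for $t<n$. Hence $n\eta\,\epsilon^J\lesssim D_0\lesssim1$. This is false for large $n$, because $n\eta\,\epsilon^J=n^{1/4}$.

So $\cE_t<\epsilon$ for some $t<n$, and \eqref{eq:tail} gives $\cE_n\le2\epsilon$. On the exceptional event, we use $\cE_n\le\log K+|M_n|+n\eta^2$. Altogether, $\E\,\cE_n\lesssim\epsilon+n^{-1/6}$. By \eqref{eq:kl}, $R(f_n)-R^*\le\cE_n/\kappa$. \qed

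\subsection{Proof of Theorem~\ref{thm:fail}}

We first show that minimum-norm interpolation must overshoot. Write $k_\omega=k(\omega,\cdot)$. These functions are linearly independent for distinct points, since $H^\alpha(\cX)$ contains smooth bumps.

\begin{lemma}\label{lem:over}
If $\alpha>3/2$, there are distinct points $\omega_0,\dots,\omega_m$ such that the orthogonal projection $\sum_{i\ge1}c_ik_{\omega_i}$ of $k_{\omega_0}$ onto the span of $k_{\omega_1},\dots,k_{\omega_m}$ satisfies $\sum_{i:c_i>0}c_i\ge4$.
\end{lemma}

\begin{proof}
Suppose not. For a finite set $\Omega=\{\omega_1,\dots,\omega_m\}$, let $\Pi_\Omega$ be the projection onto this span. Then $(\Pi_\Omega u)(\omega_0)=\sum_ic_iu(\omega_i)$. Taking $u=1$ shows that $|\sum_ic_i|\le\|1\|$. Hence $\sum_i|c_i|\le B:=8+\|1\|$, and
\[
\sup_\cX|\Pi_\Omega u|\le B\max_\Omega|u|\qquad\text{for all }\Omega\text{ and }u.
\]

Let $u(x)=x^{(1)}$ be the first coordinate. Let $\Omega$ increase to a countable dense subset of the slab $\{x\in\cX:x^{(1)}\le\epsilon\}$. The projections converge to a function $u_\epsilon$ that equals $u$ on the slab and satisfies $\|u_\epsilon\|\le\|u\|$ and $\sup|u_\epsilon|\le B\epsilon$. Thus $u_\epsilon\to0$ weakly as $\epsilon\to0$.

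By the trace theorem, the integral of $\partial_1u$ over the face $\{x^{(1)}=0\}$ is a bounded linear functional of $u\in H^\alpha(\cX)$ when $\alpha>3/2$. It equals $1$ on every $u_\epsilon$, a contradiction.
\end{proof}

\paragraph{Construction.}
Fix these points, and let $I=\{i:c_i>0\}$. Let $C_1$ be an identifiable mechanism. In the problem $\mathcal{D}_0$, the instance is uniform on $\omega_1,\dots,\omega_m$ and the mechanism is $C_1$. The posterior at $\omega_i$ is uniform on $\{2,\dots,K\}$ if $i\in I$, and uniform on $\mathcal{Y}$ otherwise. Let $\cE_0$ be the excess loss of this problem. By Theorem~\ref{thm:stat}, $\cE_0(f_t)$ converges almost surely under $\mathcal{D}_0$. Let $\pi_0$ be the probability that the limit is zero.

For $\mu\in(0,1/2]$, the problem $\mathcal{D}_\mu$ samples from $\mathcal{D}_0$ with probability $1-\mu$. Otherwise the instance is $\omega_0$, the class is $1$, and the mechanism is $C_0$. Denote its loss by $L_\mu$ and its excess loss by $\cE_\mu$. Note that $\cE_\mu\ge\cE_0/2$.

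\begin{lemma}\label{lem:trap}
For every $\delta\in(0,1)$ and all sufficiently small $\mu$, we have $p_{f_t,1}(\omega_0)\to0$ with probability at least $\pi_0-4\delta$ under $\mathcal{D}_\mu$.
\end{lemma}

\begin{proof}
\emph{Step 1: classifiers with small $\cE_0$.}
Define
\[
M(f)=\sum_{i\in I}c_i\log\frac1{p_{f,1}(\omega_i)},\qquad W=1+\log(2K)\sum_i|c_i| .
\]
Let $\tau$ be the smallest positive value of $C_0$. Choose $\Gamma>0$ with $e^{1+2W-\Gamma}\le\tau e^{-2W}/K$.

By \eqref{eq:kl} and identifiability, $p_f(\omega_i)\to p^*(\omega_i)$ for $i\ge1$ as $\cE_0(f)\to0$. We can thus choose $\epsilon_0\in(0,1]$ so that $\cE_0(f)\le\epsilon_0$ implies
\[
M(f)\ge\Gamma+2,\qquad p_{f,y}(\omega_i)\ge p_y^*(\omega_i)/2\quad\text{for all }y\text{ and }i\ge1 .
\]
For such $f$, up to a multiple of $\one$,
\begin{equation}\label{eq:anchor}
\sum_ic_if(\omega_i)=w-M(f)\mathbf{e}_1\qquad\text{with }\|w\|_\infty\le W-1,
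\end{equation}
where $\mathbf{e}_1$ is the first unit vector.

Moreover, $|1-p_y^*/p_{f,y}|\le1$ at each $\omega_i$ with $i\ge1$. So \eqref{eq:chi} gives $\|g_f(\omega_i)\|_1\ge\lambda(C_1)\,p_{f,1}(\omega_i)^2$ for $i\in I$. Since $\sum_{i\in I}c_i\ge4$,
\begin{equation}\label{eq:force}
e^{-M(f)}\le\max_{i\in I}p_{f,1}(\omega_i)^4\le B\,\|\nabla L_\mu(f)\|^2
\end{equation}
for a constant $B$ independent of $\mu$. The last step uses the linear independence of $k_{\omega_0},\dots,k_{\omega_m}$: for $i\ge1$, the coefficient of $k_{\omega_i}$ in $\nabla L_\mu(f)$ is $(1-\mu)g_f(\omega_i)/m$.

\emph{Step 2: a likely event.}
Put $\epsilon_1=\delta\epsilon_0/6$. Choose $T$ such that $\sum_{t\ge T}\eta_t^2\le\epsilon_1$ and, under $\mathcal{D}_0$, $\cE_0(f_T)\le\epsilon_1$ with probability at least $\pi_0-\delta$. The norm of $f_T$ has a deterministic bound. Hence, for small $\mu$, the following holds under $\mathcal{D}_\mu$ with probability at least $\pi_0-2\delta$: the point $\omega_0$ is not sampled before time $T$, and $\cE_\mu(f_T)\le2\epsilon_1$. We condition on such a history.

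By \eqref{eq:descent}, the process
\[
\cE_\mu(f_t)+\sum_{T\le i<t}\eta_i\|\nabla L_\mu(f_i)\|^2+\sum_{i\ge t}\eta_i^2\qquad(t\ge T)
\]
is a nonnegative supermartingale with initial value at most $3\epsilon_1$. Except with probability $\delta$, it never exceeds $\epsilon_0/2$. In that case Step~1 applies to every $f_t$ with $t\ge T$. Writing $M_t=M(f_t)$, we obtain from \eqref{eq:force} that
\begin{equation}\label{eq:summable}
\sum_{t\ge T}\eta_te^{-M_t}\le B .
\end{equation}

Let $\sigma=\|k_{\omega_0}-\sum_ic_ik_{\omega_i}\|\le1$. By orthogonality, the vector $f_t(\omega_0)-\sum_ic_if_t(\omega_i)$ changes only when $x_t=\omega_0$, and then by $-\sigma^2\eta_t\nabla\ell(f_t(\omega_0),s_t)$. For $t\ge T$, it therefore equals $a_t+\xi_t$, where
\[
a_T=0,\qquad a_{t+1}=a_t-\sigma^2\mu\eta_t\,g_{f_t}(\omega_0),
\]
and $\xi_t$ is a martingale with $\E|\xi_t|^2\le2\mu\epsilon_1\le\delta$. Except with probability $\delta$, we have $\sup_t|\xi_t|\le1$.

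Thus, with total probability at least $\pi_0-4\delta$, the bound \eqref{eq:summable} holds and \eqref{eq:anchor} gives, for all $t\ge T$ and up to a multiple of $\one$,
\begin{equation}\label{eq:logit}
f_t(\omega_0)=a_t+w_t-M_t\mathbf{e}_1,\qquad\|w_t\|_\infty\le W,\quad M_t\ge\Gamma+2 .
\end{equation}

\emph{Step 3: the true class never recovers.}
Let $\cS_1$ be the family of sets $s\ni1$ with $C_0(s)>0$. Each of them contains a class other than $1$. We prove by induction on $t\ge T$ that
\begin{equation}\label{eq:inv}
a_{t,1}\le1,\qquad\max_{y\in s\setminus\{1\}}a_{t,y}\ge-\Gamma-1\quad\text{for all }s\in\cS_1 .
\end{equation}
This is true at time $T$. Assume it up to time $t$. Fix $s\in\cS_1$, and let $y$ attain the maximum.

Each coordinate of $a_t$ moves by at most $1$ in a step, so the second bound persists if $a_{t,y}\ge-\Gamma$. Suppose instead that $a_{t,y}<-\Gamma$. The coordinates of $a_t$ sum to zero, so $a_{t,j}\ge-1$ for some $j\ne1$. By \eqref{eq:logit},
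\[
p_{f_t,y}(\omega_0)\le e^{1+2W-\Gamma}\le\tau e^{-2W}/K .
\]
On the other hand, $a_{t,1}-M_t\le-\Gamma-1\le a_{t,y}$, so no logit in $s$ exceeds that of $y$ by more than $2W$. Thus $r_y(f_t(\omega_0),s)\ge e^{-2W}/K$. Since $C_0(s)\ge\tau$, we get $g_{f_t,y}(\omega_0)\le0$. Hence $a_{t+1,y}\ge a_{t,y}$, and the second bound persists.

For the first bound, \eqref{eq:logit} and \eqref{eq:inv} give, for every $s\in\cS_1$,
\begin{equation}\label{eq:small}
p_{f_t,1}(\omega_0)\le r_1(f_t(\omega_0),s)\le e^{\Gamma+2+2W-M_t}.
\end{equation}
The same holds at all times from $T$ to $t$. By \eqref{eq:summable}, $a_{t+1,1}\le\mu Be^{\Gamma+2+2W}$, which is at most $1$ for small $\mu$. This proves \eqref{eq:inv}.

Finally, the numbers $b_t=\|\nabla L_\mu(f_t)\|$ satisfy $\sum_t\eta_tb_t^2<\infty$ and $|b_{t+1}-b_t|\le\sqrt2\,\eta_t$. The first property gives $\liminf_tb_t=0$. By the second, each sufficiently late upcrossing of an interval $[\epsilon,2\epsilon]$ contributes at least $\epsilon^3/4$ to the sum. Hence $b_t\to0$. Now \eqref{eq:force} gives $M_t\to\infty$, and \eqref{eq:small} gives $p_{f_t,1}(\omega_0)\to0$.
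\end{proof}

For part (a), let $C_1$ return ordinary labels. Then $\pi_0=1$ by Theorem~\ref{thm:cons}, and Lemma~\ref{lem:trap} applies.

For part (b), let $C_1=C_0$. If $\pi_0\ge1/2$, use $\mathcal{D}_\mu$ with $\delta=1/24$. Otherwise use $\mathcal{D}_0$, under which $\cE_0(f_t)$ has a positive limit with probability above $1/2$. On a finite support, $p_f\to p^*$ implies $\cE_0(f)\to0$, so on this event no subsequence of $p_{f_t}$ converges to $p^*$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

We use a special case of the observation of \citet{gill1997} that any law of observed sets can be explained by coarsening at random.

Let $Q$ be a distribution on $\cS$ that charges every singleton. The function $p\mapsto\sum_sQ(s)\log p(s)$ is strictly concave on the simplex and tends to $-\infty$ at its boundary. It thus has a unique maximizer $p^Q$, which is interior and continuous in $Q$. The Lagrange conditions say that $\sum_{s\ni y}Q(s)/p^Q(s)$ does not depend on $y$. Multiplying by $p^Q_y$ and summing over $y$ shows that its value is $1$. Hence $Q(s)/p^Q(s)$ is a mechanism that charges every singleton.

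For part (b), this shows that the data have the law of a proper problem with posterior $p^Q$ satisfying \eqref{eq:single}. By Theorem~\ref{thm:cons}, the algorithm converges to $p^Q$. So it is consistent if and only if $p^Q=p^*$ almost everywhere. If this holds, we have exhibited the required proper problem. Conversely, if $Q(s)=C(s)p^*(s)$ for a mechanism $C$, then $p^*$ is the maximizer by \eqref{eq:kl}.

For part (a), let $Q_\beta$ be the mixture of $Q$, with weight $1-\beta$, and the uniform distribution on singletons. The smoothed update direction is
\[
(1-\beta)\nabla\ell(z,s)+\frac\beta K\sum_y\nabla\ell(z,\{y\}).
\]
It gives a bounded unbiased gradient for the problem with conditional law $Q_\beta$. The proof of Theorem~\ref{thm:cons} therefore shows that $p_{f_t}$ converges to $p^\beta:=p^{Q_\beta}$.

The mechanism $C_\beta(s)=Q_\beta(s)/p^\beta(s)$ is at least $(1-\beta)Q(s)/p^\beta(s)$. By \eqref{eq:chi},
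\[
\lambda(C)\,|p^\beta-p^*|^2\le\sum_sQ(s)\frac{p^*(s)}{p^\beta(s)}-1\le\frac{\sum_sC_\beta(s)p^*(s)}{1-\beta}-1=\frac{\beta}{1-\beta}.
\]
The last claim of part (a) follows by bounded convergence. \qed

\end{document}
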